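# Uniform Recovery under Discontinuous Links from a Scalar Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdalla, Balan and Chen (2026a,b) proved that projected gradient descent (PGD) recovers all signals of a structured set from one ensemble of Gaussian single-index observations, even when the link function has jumps. We give a short proof of their theorem, with the full dependence on the parameters of the link. The jumps are handled by one inequality between real numbers, which bounds the effect of rounding a signal to a net by a sum with separated variables. No set of exceptional measurements has to be tracked, and no result on order statistics or product processes is needed. The only tools are Gaussian comparison and classical concentration inequalities, and cones and convex sets are treated together. As a by-product, we remove the extra log factors for structured sets under every admissible link, as conjectured in Abdalla et al. (2026a).

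## 1 Introduction

An unknown signal $\mathbf x$ in a structured set $\mathcal X\subset\mathbb R^n$ is to be estimated from

$$y_i=f_i(\mathbf a_i^T\mathbf x),\qquad i=1,\dots,m,\tag{1}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]^T$ is a standard Gaussian matrix and the links $f_i$ may be random and discontinuous. A guarantee is *nonuniform* if it concerns a signal fixed before $\mathbf A$ is drawn. It is *uniform* if a single draw serves every $\mathbf x\in\mathcal X$.

For $k$-sparse signals, the nonuniform rate $\sqrt{k\log(en/k)/m}$ was obtained by Plan and Vershynin (2016) for the generalized Lasso and by Oymak and Soltanolkotabi (2017) for PGD. The general uniform theory of Genzel and Stollenwerk (2023) gives only an $m^{-1/4}$ decay when the link has jumps. Abdalla et al. (2026a, Theorems 4.1–4.4) closed this gap, up to log factors, for piecewise Lipschitz links with separated jumps. Their revision (Abdalla et al., 2026b) states the result in a more compact form. We prove both forms.

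The difficulty is to control, with $\tilde f_i=f_i/\mu-\mathrm{Id}$, the multiplier process

$$\sup_{\mathbf x\in\mathcal X}\ \sup_{\mathbf q\in\mathcal Q}\ \frac1m\sum_{i=1}^m\tilde f_i(\mathbf a_i^T\mathbf x)\,\mathbf a_i^T\mathbf q .\tag{2}$$

When $\mathbf x$ is rounded to a net point $\mathbf p$, some measurements cross a jump, and which ones do depends on $\mathbf x$. The original proof builds a set of exceptional indices for each $\mathbf x$ and bounds its size through uniform estimates on order statistics. It then estimates the sums over this set and over its complement.

We replace that construction by the scalar inequality

$$|\tilde f(s+h)-\tilde f(s)|\,|b|\le \varphi_4|hb|+J\tau\Big[12\cdot\mathbb 1\big(d(s)\le2\eta\big)+3\psi\Big(\frac h\eta\Big)+\psi\Big(\frac b\tau\Big)\Big],\tag{3}$$

where $\psi(y)=(|y|-1)_+^2$. Here $\varphi_4$ bounds the slopes of $\tilde f$, $J$ bounds its jumps, $d(s)$ is the distance from $s$ to the nearest jump, and $\eta,\tau$ are thresholds.

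Substitute $s=\mathbf a_i^T\mathbf p$, $h=\mathbf a_i^T(\mathbf x-\mathbf p)$ and $b=\mathbf a_i^T\mathbf q$, and sum over *all* $i$. Each sum coming from the bracket involves just one of $\mathbf p$, $\mathbf x-\mathbf p$ and $\mathbf q$. The first is a sum of independent indicators. The other two are squared Euclidean distances to a cube, which the Sudakov–Fernique inequality bounds directly. This is the whole treatment of the discontinuities.

Section 2 contains the deterministic part of the argument. Section 3 states the results, and Section 4 relates the proof to earlier ones. The main proof is in Appendix A. Appendix B, which is not needed for the main theorem, removes the log factors. The constants in $C$ and $\lesssim$ are absolute unless stated otherwise.

## 2 PGD and RAIC

Let $\mathcal K\supset\mathcal X$ be a closed cone or a closed convex set with more than one point, and fix $\mu>0$. Starting from any $\mathbf x_0\in\mathcal K$, PGD computes

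$$\mathbf x_{t+1}=P_{\mathcal K}\big(\mathbf x_t-\mathbf h_{\mathbf x}(\mathbf x_t)\big),\qquad \mathbf h_{\mathbf x}(\mathbf u)=\frac1m\mathbf A^T\Big(\mathbf A\mathbf u-\frac{\mathbf y}{\mu}\Big),\tag{PGD}$$

where $P_{\mathcal K}$ returns a nearest point of $\mathcal K$. We have absorbed the step size $\mu^{-2}$ of Abdalla et al. (2026a) into $\mathbf h_{\mathbf x}$.

Define a scale $\phi$ and a set of directions $\mathcal Q$ as follows.

- If $\mathcal K$ is a cone, let $\phi=0$ and $\mathcal Q=(\mathcal K-\mathcal K)\cap B_2^n$.
- If $\mathcal K$ is convex, choose $\phi>0$ and let $\mathcal Q=\phi^{-1}(\mathcal K-\mathcal X)\cap B_2^n$.

In both cases $\mathcal Q$ is star-shaped about $0$, and

$$\mathbf u-\mathbf x\in\max\{\|\mathbf u-\mathbf x\|_2,\phi\}\,\mathcal Q,\qquad\forall\,\mathbf u\in\mathcal K,\ \mathbf x\in\mathcal X.\tag{4}$$

In the convex case this holds because $\mathcal K$ contains the segment from $\mathbf x$ to $\mathbf u$. Write $\|\mathbf w\|_{\mathcal Q^\circ}=\sup_{\mathbf q\in\mathcal Q}\mathbf w^T\mathbf q$, which is subadditive and $1$-Lipschitz.

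**Definition 2.1.** The *uniform restricted approximate invertibility condition* (RAIC) holds with parameters $(\mu_1,\mu_2)$ if

$$\|\mathbf u-\mathbf x-\mathbf h_{\mathbf x}(\mathbf u)\|_{\mathcal Q^\circ}\le\mu_1\max\{\|\mathbf u-\mathbf x\|_2,\phi\}+\mu_2,\qquad\forall\,\mathbf u\in\mathcal K,\ \mathbf x\in\mathcal X.$$

For every $\mathbf x\in\mathcal X$, this implies the RAIC of Abdalla et al. (2026a, Definitions 2.1–2.2) with error function $\mu_1\|\mathbf u-\mathbf x\|_2+\mu_1\phi+\mu_2$.

**Lemma 2.1.** *If the uniform RAIC holds with $\mu_1\le1/4$, then*

$$\|\mathbf x_t-\mathbf x\|_2\le(2\mu_1)^t\|\mathbf x_0-\mathbf x\|_2+\phi+4\mu_2,\qquad\forall\,t\ge0,\ \mathbf x\in\mathcal X.$$

*Proof.* Put $\mathbf w=\mathbf x_t-\mathbf x-\mathbf h_{\mathbf x}(\mathbf x_t)$ and $\mathbf z=\mathbf x_{t+1}-\mathbf x$. The nearest point property gives $\|\mathbf w-\mathbf z\|_2\le\|\mathbf w\|_2$, that is, $\|\mathbf z\|_2^2\le2\mathbf w^T\mathbf z$. If $\|\mathbf z\|_2>\phi$, then (4) yields $\|\mathbf z\|_2\le2\|\mathbf w\|_{\mathcal Q^\circ}$. Hence $r_t=\max\{\|\mathbf x_t-\mathbf x\|_2,\phi\}$ satisfies $r_{t+1}\le\max\{\phi,2\mu_1r_t+2\mu_2\}$. By induction, $r_t$ obeys the stated bound. □

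## 3 Single-Index Model

### 3.1 Assumptions

We use the hypotheses of Abdalla et al. (2026a, Assumptions 4.1–4.2). Let $g\sim N(0,1)$ be independent of the links. Let $d_i(s)$ be the distance from $s$ to the set of discontinuities of $f_i$.

**Assumption 3.1.** The $\mathbf a_i$ are i.i.d. $N(0,\mathbf I_n)$. The links, which may be deterministic, are independent of each other and of $\mathbf A$.

**Assumption 3.2.** There are $\varphi_1,\dots,\varphi_5>0$, with $\varphi_2=\infty$ allowed, such that for every $i$:

- (C1) $\|\tilde f_i(\|\mathbf x\|_2\,g)\|_{\psi_2}\le\varphi_1$ for all $\mathbf x\in\mathcal X$.
- (C2) Distinct discontinuities of $f_i$ are at least $\varphi_2$ apart.
- (C3) At a discontinuity, the one-sided limits of $f_i$ differ by at most $\varphi_3$, and $f_i$ equals one of them.
- (C4) $\tilde f_i$ is $\varphi_4$-Lipschitz on each open interval free of discontinuities.
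- (C5) $\mathbb P(d_i(\mathbf a_i^T\mathbf x)\le t)\le\varphi_5t$ for all $\mathbf x\in\mathcal X$ and $0<t<\varphi_2/4$.

Set

$$J=\frac{\varphi_3}{\mu},\qquad \rho=\sup_{i,\ \mathbf x\in\mathcal X}\big|\mathbb E[\tilde f_i(\|\mathbf x\|_2\,g)\,g]\big|.$$

The mismatch $\rho$ vanishes when $\mathcal X\subset\mathbb S^{n-1}$ and $\mu=\mathbb E[f_i(g)g]$. The recovery guarantees of Abdalla et al. are stated in that setting.

### 3.2 Uniform RAIC

Let $\omega(\mathcal T)=\mathbb E\sup_{\mathbf z\in\mathcal T}\mathbf g^T\mathbf z$, with $\mathbf g\sim N(0,\mathbf I_n)$, be the Gaussian width. For $\varepsilon>0$, let $\mathcal N_\varepsilon\subset\mathcal X$ be a smallest $\varepsilon$-net of $\mathcal X$, and let $\mathcal X_\varepsilon=(\mathcal X-\mathcal X)\cap\varepsilon B_2^n$. Put

$$W=\omega(\mathcal Q),\qquad H=\log|\mathcal N_\varepsilon|,\qquad V=\begin{cases}\varepsilon W&\text{for a cone},\\ \omega(\mathcal X_\varepsilon)&\text{for a convex set}.\end{cases}$$

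By (4),

$$\omega(\mathcal X_\varepsilon)\le V\le\max\{\varepsilon,\phi\}\,W.\tag{5}$$

**Theorem 3.1 (Uniform RAIC).** *Let Assumptions 3.1 and 3.2 hold. Take $\varepsilon>0$, $v\ge1$ and $\delta\in(0,1]$, and define*

$$\eta=\frac{V+\varepsilon v}{\sqrt{\delta m}}+\varepsilon\sqrt{2\log\frac e\delta},\qquad \tau=\frac{W+v}{\sqrt{\delta m}}+\sqrt{2\log\frac e\delta}.\tag{6}$$

*Suppose that $m\ge\max\{W^2,V^2/\varepsilon^2,H,v^2\}$, that $\eta<\varphi_2/8$, and that*

$$\varphi_5\,\eta\,\exp\Big(\frac{H+v^2}{\delta m}\Big)\le18\,\delta.\tag{7}$$

*Then, with probability at least $1-e^{-v^2}$, the uniform RAIC holds with $\mu_1=C(W+v)/\sqrt m$ and $\mu_2=C\mathcal E$, where*

$$\mathcal E=\rho+\varphi_1\frac{W+\sqrt H+v}{\sqrt m}+\varphi_4\varepsilon+J\sqrt\delta\,\Big(\frac{W+v}{\sqrt m}+\sqrt{\delta\log\frac e\delta}\Big).\tag{8}$$

*Remark 3.1.* Condition (7) holds whenever

$$\max\Big\{\frac Hm,\ \frac{v^2}m,\ \frac{\varphi_5V}{\sqrt{\delta m}}+\varphi_5\varepsilon\sqrt{\log\frac e\delta}\Big\}\le\delta.\tag{9}$$

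Indeed, (9) gives $\varphi_5\eta\le(1+\sqrt2)\delta$, and $(1+\sqrt2)e^2<18$. ◊

### 3.3 Uniform Recovery Guarantees

Theorem 3.1 and Lemma 2.1 immediately give the following.

**Theorem 3.2 (PGD with a cone or a convex set).** *In the setting of Theorem 3.1, let also $m\ge C(W^2+v^2)$. With probability at least $1-e^{-v^2}$,*

$$\|\mathbf x_t-\mathbf x\|_2\le\Big(\frac{C(W+v)}{\sqrt m}\Big)^t\|\mathbf x_0-\mathbf x\|_2+\phi+C\mathcal E,\qquad\forall\,t\ge0,\ \mathbf x\in\mathcal X.$$

The original statements follow by choosing $v$ and $\delta$. They ask that $\varepsilon,\zeta,\phi$ be small enough, and we make this precise.

**Corollary 3.1 (Abdalla et al., 2026a, Theorems 4.1–4.4).** *Under Assumptions 3.1 and 3.2, there is $\varepsilon_0>0$, depending only on $\varphi_1,\varphi_2,\varphi_5,J$, with the following property. Let $\varepsilon,\phi\le\varepsilon_0$, $\phi<\operatorname{diam}(\mathcal K)/2$, $0<\zeta\le1/2$ and $\varphi_5\varepsilon\sqrt{\log(e/\zeta)}\le1/4$. Suppose that*

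$$m\ge C\Big[W^2+H+\Big(\frac1{\varepsilon^2}+\frac{\varphi_5^2}{\zeta}\Big)V^2\Big],$$

*and put*

$$\overline\Upsilon=\frac Hm+\frac{\varphi_5V}{\sqrt{\zeta m}}+\varphi_5\varepsilon\sqrt{\log\frac e\zeta},\qquad \Upsilon=\sqrt{\overline\Upsilon+\zeta}\,\Big(\frac W{\sqrt m}+\sqrt{\overline\Upsilon\log\frac1{\overline\Upsilon}+\zeta\log\frac1\zeta}\Big).$$

*Then, with probability at least $1-e^{-W^2}$, the uniform RAIC and the conclusion of Lemma 2.1 hold with*

$$\mu_1=\frac{CW}{\sqrt m},\qquad\mu_2=C\Big(\rho+\varphi_1\sqrt{\frac{W^2+H}m}+\varphi_4\varepsilon+\frac{\varphi_3}{\mu}\Upsilon\Big).$$

*Proof.* By (4), $\mathcal Q$ contains a unit vector, so $W\ge(2\pi)^{-1/2}$. The hypotheses also give $\overline\Upsilon\le1/2$. Choose

$$v=3W,\qquad\theta=\min\{1,\varphi_1/J\},\qquad\delta=\max\Big\{\overline\Upsilon+\zeta,\ \min\Big\{\frac{v^2}m,\theta^4\Big\}\Big\}.$$

Since $\delta\ge\theta^4v^2/m$ and $\delta\ge\varphi_5\varepsilon$, (5) gives

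$$\eta\le2\varepsilon_0\theta^{-2}+\varepsilon\sqrt{2\log(e/(\varphi_5\varepsilon))}.$$

We can therefore fix $\varepsilon_0$ so that $\eta<\varphi_2/8$ and $\varphi_5\eta\exp(2\theta^{-4})\le\theta^4$. The latter implies (7) if $\delta\ge\theta^4$. Otherwise $\delta\ge v^2/m$, and (9) holds. Thus Theorem 3.1 applies.

If $\delta=\overline\Upsilon+\zeta$, the last term of (8) is $O(J\Upsilon)$. If not, then $\delta=\min\{9W^2/m,\theta^4\}$, and that term is at most a constant times

$$J\frac W{\sqrt m}\sqrt{\delta\log\frac e\delta}\ \lesssim\ J\delta^{1/4}\frac W{\sqrt m}\ \le\ \varphi_1\frac W{\sqrt m}.\qquad\square$$

For a cone, $\overline\Upsilon$ and $\Upsilon$ correspond to $\overline\Xi$ and $\Xi$ of Abdalla et al. (2026a). The additional terms in their Equations (24) and (27) are not needed.

*Remark 3.2 (The revised statements).* Theorems 2.3 and 2.7 of Abdalla et al. (2026b) concern $\mathcal X\subset\mathbb S^{n-1}$. There (C5) is automatic with $\varphi_5=2/\varphi_2+\sqrt{2/\pi}$, because a unimodal density summed over a $\varphi_2$-separated set is at most its maximum plus $1/\varphi_2$.

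After rescaling by $\mu$, those theorems assert the error (8) with $\delta=\overline\Upsilon+\zeta+v^2/m$, provided that $\delta$ is below an absolute constant and $m\ge C(W^2+V^2/\varepsilon^2)$. In this setting (9) holds, and $\eta\le(1+\sqrt2)\delta/\varphi_5<\varphi_2/8$ once $\delta\le1/10$. They therefore follow from Theorem 3.2, with no reference to $\varepsilon_0$.

Their bound for the generalized Lasso follows too, since a minimizer of $\|\mathbf A\mathbf u-\mathbf y/\mu\|_2$ over a convex $\mathcal K$ is a fixed point of (PGD). ◊

### 3.4 No Log Factors for Structured Sets

The term $\varphi_1\sqrt{H/m}$ in (8) comes from a union bound over the net. Replacing that union bound by a sum over dyadic scales gives the following.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold with $\rho=0$. Let $D\ge\max\{1,W^2\}$ satisfy $\log|\mathcal N_\varepsilon|\le D\log(e/\varepsilon)$ for all $\varepsilon\in(0,1]$, and let $\phi\le D/m$. There is $C_\varphi$, depending only on $\varphi_1,\varphi_2,\varphi_4,\varphi_5,J$, such that if $m\ge C_\varphi D$, then with probability at least $1-2e^{-D}$,*

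$$\|\mathbf x_t-\mathbf x\|_2\le\Big(\frac{CD}m\Big)^{t/2}\|\mathbf x_0-\mathbf x\|_2+C_\varphi\sqrt{\frac Dm},\qquad\forall\,t\ge0,\ \mathbf x\in\mathcal X.$$

*Remark 3.3.* For $k$-sparse unit vectors and iterative hard thresholding, one can take $D\asymp k\log(en/k)$. The uniform rate is then of the same order as the nonuniform one for every admissible link. This confirms, for structured sets, the conjecture in Section 4.5 of Abdalla et al. (2026a). For $f_i=\operatorname{sign}$ and $\mu=\sqrt{2/\pi}$, the constant $C_\varphi$ is absolute, and we recover their Theorem 4.6 without VC theory. ◊

## 4 Relation to Earlier Arguments

**RAIC.** The condition was introduced for 1-bit compressed sensing by Friedlander et al. (2021) and developed into a general method by Chen et al. (2025). The reduction to (2) is that of Abdalla et al. (2026a). Lemma 2.1 merges their two convergence statements, and its projection step goes back to Plan et al. (2017). The compact form of the last term of (8) appears in Abdalla et al. (2026b).

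**Covering.** Passing to a net and counting the measurements near a threshold is a standard device for hyperplane tessellations (Plan and Vershynin, 2014; Oymak and Recht, 2015; Dirksen and Mendelson, 2021). We keep these two steps from the original proof.

Our new step is (3), which replaces the signal-dependent index sets and all estimates over them. In particular, we do not use the order statistics bound of Dirksen and Mendelson (2021). We also avoid the generic chaining theorem for product processes of Mendelson (2016), by conditioning as in Plan and Vershynin (2016) and by Gordon's theorem.

**Softening and Gaussian comparison.** Discontinuities were softened earlier by the soft Hamming distance of Plan and Vershynin (2014) and the Lipschitz approximation of Genzel and Stollenwerk (2023). The feature of (3) is that its penalties are quadratic and vanish near zero, which produces the last term of (8). Gaussian comparison was applied to binary embeddings by Oymak and Recht (2015). Lemma A.2 is a Gordon–Chevet type bound and also follows from Khaoulani (1992); we include a direct proof.

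## A Proof of Theorem 3.1 (Uniform RAIC)

We use the following classical results.

- **Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). If bounded Gaussian processes $U,U'$ have equal means and $\mathbb E(U_a-U_b)^2\le\mathbb E(U'_a-U'_b)^2$ for all $a,b$, then $\mathbb E\sup U\le\mathbb E\sup U'$.
- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$.
- **Gordon's theorem** (Gordon, 1988, combined with concentration). For $\mathcal S\subset\mathbb S^{n-1}$, we have $\sup_{\mathbf z\in\mathcal S}|\|\mathbf A\mathbf z\|_2-\sqrt m|\le\omega(\mathcal S)+1+t$ with probability at least $1-2e^{-t^2/2}$.
- **Bernstein** (Boucheron et al., 2013, Theorem 2.10). If $Z_1,\dots,Z_m$ are independent and $\mathbb E|Z_i|^k\le\frac{k!}2\sigma^2L^{k-2}$ for all $k\ge2$, then $|\sum_i(Z_i-\mathbb EZ_i)|\le\sigma\sqrt m\,t+Lt^2$ with probability at least $1-2e^{-t^2/2}$. For a product of two sub-Gaussian variables, $\sigma$ and $L$ can be taken to be $C$ times the product of the $\psi_2$ norms.
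- **Chernoff** (Vershynin, 2018, Theorem 2.3.1). A sum $S$ of independent indicators with $\mathbb ES\le a<s$ satisfies $\mathbb P(S\ge s)\le(ea/s)^s$.

Write $\tilde{\mathbf f}(\mathbf A\mathbf x)=(\tilde f_i(\mathbf a_i^T\mathbf x))_{i\le m}$. Then

$$\mathbf u-\mathbf x-\mathbf h_{\mathbf x}(\mathbf u)=\Big(\mathbf I_n-\frac1m\mathbf A^T\mathbf A\Big)(\mathbf u-\mathbf x)+\frac1m\mathbf A^T\tilde{\mathbf f}(\mathbf A\mathbf x).$$

By (4), the uniform RAIC holds with $\mu_1=I_1$ and $\mu_2=I_2+I_3$, where

$$I_1=\sup_{\mathbf q,\mathbf q'\in\mathcal Q}\Big|\mathbf q^T\Big(\mathbf I_n-\frac1m\mathbf A^T\mathbf A\Big)\mathbf q'\Big|,\qquad I_2=\max_{\mathbf p\in\mathcal N_\varepsilon}\frac1m\big\|\mathbf A^T\tilde{\mathbf f}(\mathbf A\mathbf p)\big\|_{\mathcal Q^\circ},$$

$$I_3=\sup_{\mathbf p\in\mathcal N_\varepsilon,\ \mathbf z\in\mathcal X_\varepsilon,\ \mathbf q\in\mathcal Q}\ \frac1m\sum_{i=1}^m\big|\tilde f_i(\mathbf a_i^T\mathbf p+\mathbf a_i^T\mathbf z)-\tilde f_i(\mathbf a_i^T\mathbf p)\big|\,|\mathbf a_i^T\mathbf q|.$$

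The jumps matter only in $I_3$, so we begin there.

### A.1 Controlling $I_3$

**Lemma A.1.** *Inequality (3) holds for $\tilde f=\tilde f_i$ and $d=d_i$, for all real $s,h,b$, all $\tau>0$ and all $0<\eta\le\varphi_2$.*

*Proof.* Let $N$ be the number of discontinuities in the closed segment between $s$ and $s+h$. Put

$$B=\mathbb 1(d(s)\le2\eta),\qquad\alpha=(|h|/\eta-1)_+,\qquad\beta=(|b|/\tau-1)_+.$$

If $N\ge1$, then (C2) gives $|h|\ge d(s)+(N-1)\eta$, that is, $N\le(|h|/\eta-1)+(2-d(s)/\eta)$. Together with (C3) and (C4), this shows that in all cases

$$|\tilde f(s+h)-\tilde f(s)|\le\varphi_4|h|+JN,\qquad N\le\alpha+2B.\tag{10}$$

Since $N$ is an integer, $N\le N^2$. Therefore

$$\frac{N|b|}\tau\le N+N\beta\le\frac32N^2+\frac12\beta^2\le3\alpha^2+12B+\beta^2.\qquad\square$$

**Lemma A.2.** *Let $0\in\mathcal T\subset rB_2^n$ and $\lambda,t\ge0$. With probability at least $1-e^{-t^2/2}$,*

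$$\sup_{\mathbf z\in\mathcal T}\Big(\sum_{i=1}^m(|\mathbf a_i^T\mathbf z|-\lambda)_+^2\Big)^{1/2}\le\omega(\mathcal T)+r\sqrt m\,e^{-\lambda^2/(4r^2)}+rt.$$

*Proof.* The left side is the supremum over $(\mathbf w,\mathbf z)\in B_2^m\times\mathcal T$ of

$$U_{\mathbf w,\mathbf z}=\mathbf w^T\mathbf A\mathbf z-\lambda\|\mathbf w\|_1.$$

This supremum is $r$-Lipschitz in $\mathbf A$, so it suffices to bound its mean. With independent standard Gaussian vectors $\mathbf g\in\mathbb R^m$ and $\mathbf g'\in\mathbb R^n$, let

$$U'_{\mathbf w,\mathbf z}=r\,\mathbf w^T\mathbf g+\|\mathbf w\|_2\,\mathbf z^T\mathbf g'-\lambda\|\mathbf w\|_1.$$

The means agree, and the mean squared increments of $U'$ exceed those of $U$ by

$$r^2\|\mathbf w-\mathbf w'\|_2^2-2\big(\|\mathbf w\|_2\|\mathbf w'\|_2-\mathbf w^T\mathbf w'\big)\mathbf z^T\mathbf z'\ \ge\ r^2\big(\|\mathbf w\|_2-\|\mathbf w'\|_2\big)^2\ge0.$$

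By Sudakov–Fernique and Jensen's inequality,

$$\mathbb E\sup U\le\omega(\mathcal T)+\big(m\,\mathbb E(r|g|-\lambda)_+^2\big)^{1/2}.$$

Finally, for $a=\lambda/r$, we have $\mathbb E(|g|-a)_+^2=\sqrt{2/\pi}\int_0^\infty y^2e^{-(y+a)^2/2}\,dy\le e^{-a^2/2}$. □

Apply Lemma A.2 with $t=3v$ to $(\mathcal T,r,\lambda)=(\mathcal X_\varepsilon,\varepsilon,\eta)$ and to $(\mathcal Q,1,\tau)$. In both cases (6) gives $e^{-\lambda^2/(4r^2)}\le\sqrt\delta$ and makes the right side at most $3\lambda\sqrt{\delta m}$. Apply the lemma to the same two sets with $\lambda=0$ as well. Outside an event of probability $4e^{-4v^2}$, all $\mathbf z\in\mathcal X_\varepsilon$ and $\mathbf q\in\mathcal Q$ then satisfy

$$\sum_i\psi\Big(\frac{\mathbf a_i^T\mathbf z}\eta\Big)\le9\delta m,\quad\ \sum_i\psi\Big(\frac{\mathbf a_i^T\mathbf q}\tau\Big)\le9\delta m,\quad\ \|\mathbf A\mathbf z\|_2\le5\varepsilon\sqrt m,\quad\ \|\mathbf A\mathbf q\|_2\le5\sqrt m.$$

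For $\mathbf p\in\mathcal N_\varepsilon$, let $S_{\mathbf p}=\sum_i\mathbb 1(d_i(\mathbf a_i^T\mathbf p)\le2\eta)$. By (C5), $\mathbb ES_{\mathbf p}\le2\varphi_5\eta m$. Since $36e<100$, Chernoff's inequality and (7) give

$$\mathbb P\Big(\max_{\mathbf p\in\mathcal N_\varepsilon}S_{\mathbf p}\ge100\,\delta m\Big)\le e^H\Big(\frac{2e\varphi_5\eta}{100\,\delta}\Big)^{100\delta m}\le e^{H-100(H+v^2)}\le e^{-4v^2}.$$

Now sum (3) over $i$, using the Cauchy–Schwarz inequality for its first term. With probability at least $1-5e^{-4v^2}$,

$$I_3\lesssim\varphi_4\varepsilon+J\tau\delta.\tag{11}$$

### A.2 Controlling $I_2$

**Lemma A.3.** *Let $\mathbf e_1,\dots,\mathbf e_k$ be fixed orthonormal vectors. Let $\boldsymbol\xi\in\mathbb R^m$ be a function of $\mathbf A\mathbf e_1,\dots,\mathbf A\mathbf e_k$ and the links. With probability at least $1-e^{-t^2/2}$,*

$$\|\mathbf A^T\boldsymbol\xi\|_{\mathcal Q^\circ}\le\sum_{j=1}^k|\boldsymbol\xi^T\mathbf A\mathbf e_j|+\|\boldsymbol\xi\|_2(W+t).$$

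*Proof.* The sum bounds the component of $\mathbf A^T\boldsymbol\xi$ in the span of the $\mathbf e_j$. Let $\mathbf P$ project onto the orthogonal complement. Since $\mathbf A\mathbf P$ is independent of $\boldsymbol\xi$, the conditional law of $\mathbf P\mathbf A^T\boldsymbol\xi$ is that of $\|\boldsymbol\xi\|_2\mathbf P\mathbf g$, where $\mathbf g\sim N(0,\mathbf I_n)$. Jensen's inequality gives $\mathbb E\|\mathbf P\mathbf g\|_{\mathcal Q^\circ}\le W$, and Gaussian concentration finishes the proof. □

Fix $\mathbf p\in\mathcal N_\varepsilon$ and a unit vector $\mathbf e_1$ with $\mathbf p=\|\mathbf p\|_2\mathbf e_1$. Take $\boldsymbol\xi=\tilde{\mathbf f}(\mathbf A\mathbf p)$ and $t^2=2H+8v^2\le10m$. By (C1) and Bernstein's inequality, applied to $\xi_i\mathbf a_i^T\mathbf e_1$ and to $\xi_i^2$,

$$|\boldsymbol\xi^T\mathbf A\mathbf e_1|\le m\rho+C\varphi_1\sqrt m\,t,\qquad\|\boldsymbol\xi\|_2\le C\varphi_1\sqrt m$$

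with probability at least $1-4e^{-t^2/2}$. Apply Lemma A.3 and take a union bound over the net. With probability at least $1-5e^{-4v^2}$,

$$I_2\lesssim\rho+\varphi_1\frac{W+\sqrt H+v}{\sqrt m}.\tag{12}$$

### A.3 Controlling $I_1$

This is the usual restricted isometry estimate. Let $\Delta(\mathbf z)=\|\mathbf z\|_2^2-\|\mathbf A\mathbf z\|_2^2/m$, and fix $\mathbf z_0$ with $\|\mathbf z_0\|_2=3$. Then

$$2\mathbf q^T\Big(\mathbf I_n-\frac1m\mathbf A^T\mathbf A\Big)\mathbf q'=\Delta(\mathbf z_0+\mathbf q+\mathbf q')-\Delta(\mathbf z_0+\mathbf q)-\Delta(\mathbf z_0+\mathbf q')+\Delta(\mathbf z_0).$$

The four arguments lie in $\mathbf z_0+\mathcal Q+\mathcal Q$, whose points have norms in $[1,5]$. The radial projection of this set onto the sphere therefore has width at most $3+2W$. Apply Gordon's theorem to it with $t=3v$, and recall that $v\ge1$ and $W+v\le2\sqrt m$. With probability at least $1-2e^{-4v^2}$,

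$$I_1\lesssim\frac{W+v}{\sqrt m}.\tag{13}$$

### A.4 Combining the bounds

By (6), $J\tau\delta$ is at most $\sqrt2$ times the last term of (8). Hence (11)–(13) give the asserted $\mu_1$ and $\mu_2$. The total failure probability is at most $12e^{-4v^2}\le e^{-v^2}$. □

## B Proof of Theorem 3.3 (No log factors)

In this appendix, constants may depend on $\varphi_1,\varphi_2,\varphi_4,\varphi_5,J$. Put $\kappa=D/m$ and choose

$$v=\sqrt D,\qquad\varepsilon=2^{-\ell}\in[\kappa,2\kappa),\qquad\delta=\kappa^{2/3},$$

with $\ell$ an integer. Then $V\le\varepsilon W$ by (5), $H\le D(\ell+1)$, and $\eta\lesssim\kappa\sqrt{\log(e/\kappa)}$. For small $\kappa$, condition (9) and the other hypotheses of Theorem 3.1 hold. So (11) and (13) give $I_1+I_3\lesssim\sqrt\kappa$ with probability at least $1-e^{-D}$, and the constant for $I_1$ is absolute. By Lemma 2.1, it remains to show that $I_2\lesssim\sqrt\kappa$.

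### B.1 One increment

Fix $\mathbf p,\mathbf p'\in\mathcal X$ with $\|\mathbf p-\mathbf p'\|_2\le r\le1$, and let $\boldsymbol\xi=\tilde{\mathbf f}(\mathbf A\mathbf p)-\tilde{\mathbf f}(\mathbf A\mathbf p')$. Then $\|\xi_i\|_{\psi_2}\le2\varphi_1$. Also $\mathbb E[\xi_i\mathbf a_i]=0$, because $\rho=0$.

Use (10) with the threshold $\eta'=\min\{1,\varphi_2/9\}\sqrt r$. By (C5),

$$\mathbb E|\xi_i|\le\varphi_4r+J\big(r/\eta'+4\varphi_5\eta'\big)\lesssim\sqrt r.$$

Let $Y_i$ be either $\xi_i$ or $\mathbf a_i^T\mathbf e$ for a fixed unit vector $\mathbf e$. The Cauchy–Schwarz inequality and the sub-Gaussian moment bounds give, for $k\ge1$,

$$\mathbb E|\xi_iY_i|^k\le(\mathbb E|\xi_i|)^{1/2}\big(\mathbb E|\xi_i|^{2k-1}|Y_i|^{2k}\big)^{1/2}\le r^{1/4}C^kk!\,.$$

Bernstein's inequality thus yields

$$|\boldsymbol\xi^T\mathbf A\mathbf e|\lesssim r^{1/8}\sqrt m\,t+t^2,\qquad\|\boldsymbol\xi\|_2^2\lesssim r^{1/4}m+t^2.$$

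Apply Lemma A.3 with an orthonormal basis of $\operatorname{span}\{\mathbf p,\mathbf p'\}$. For $t\ge W$, with probability at least $1-7e^{-t^2/2}$,

$$\|\mathbf A^T\boldsymbol\xi\|_{\mathcal Q^\circ}\lesssim r^{1/8}\sqrt m\,t+t^2.\tag{14}$$

The same argument proves (14) with $r=1$ for $\boldsymbol\xi=\tilde{\mathbf f}(\mathbf A\mathbf p)$.

### B.2 Summing over scales

For $1\le j\le\ell$, pair each point of $\mathcal N_{2^{-j}}$ with a nearest point of $\mathcal N_{2^{1-j}}$. Apply (14) to each pair, with $r=2^{1-j}$ and $t^2=12D(j+1)$. For $j=0$, apply it to the single points of $\mathcal N_1$ with $t^2=12D$.

Level $j$ involves at most $e^{D(j+1)}$ applications. The total failure probability is therefore at most $7\sum_{j\ge0}e^{-5D(j+1)}\le e^{-D}$. Outside this event, telescoping gives

$$I_2\lesssim\sum_{j=0}^{\ell}\Big(2^{-j/8}\sqrt{\kappa(j+1)}+\kappa(j+1)\Big)\lesssim\sqrt\kappa+\kappa\log^2\frac e\kappa\lesssim\sqrt\kappa.\qquad\square$$
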